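# Optimal error exponents for two-sample tests on data streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hodges–Lehmann efficiency of a two-sample test is determined by the exponential rate at which its Type II error falls at a fixed level. We find the best rate available to any test that reads its data as a stream with limited memory. The answer is a maximum mean discrepancy (MMD). Fix the pooled distribution and a test making $J$ passes with $M$ bits. Then there is a single kernel, of trace $JM$ up to logarithmic factors, whose squared MMD bounds the error exponent of the test against all local alternatives at once. Conversely, each such kernel yields a one-pass test that attains this bound with the same leading constant. Hence every streaming test can be replaced by an MMD test, with a polylogarithmic factor more memory and arbitrarily small loss of efficiency. For a given set of alternatives, the optimal kernel solves a semidefinite program.

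## 1 Introduction

A two-sample test decides from data whether two distributions $p$ and $q$ are equal. Tests of the same level are compared by their Type II error, and the comparison of Hodges and Lehmann uses the exponent of that error. When all the data can be stored, the best exponent is known, and the quadratic time MMD test [11] attains it [22].

For data streams, Gretton et al. [12] proposed to use a linear time estimate of the MMD, and to choose its kernel so as to optimize Hodges–Lehmann efficiency. Later work introduced other inexpensive statistics [21, 7, 5, 6] and richer families of learned kernels [19, 15]. Huang and Meyn [14] chose a limited number of features to optimize the error exponent of a one-sample test. In all these works the form of the test is fixed in advance. This leaves open the question behind [12]: what is the most efficient test that can be run on a stream, and is choosing a kernel enough to obtain it?

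Existing lower bounds do not answer this question. The classical results on finite memory and limited communication concern simple hypotheses [13, 1]. Recent memory bounds treat composite problems [8, 9, 4, 16], including large classes of learning problems [18, 10, 23]. They bound the sample size at which an algorithm begins to succeed, and do not identify its error exponent.

We answer the question for local alternatives, meaning that the density ratio of $p$ and $q$ differs from one by at most a fixed inverse power of the memory size. Let $\beta$ be the Type II error of any streaming test on $n$ observations, and let $\eta_k$ be the squared MMD. We construct one suitably normalized kernel $k$ such that, for all these alternatives with a given pooled distribution,

$$\log\frac1{\beta(p,q)}\le (1+o(1))\,\frac n8\,\eta_k(p,q)+(\text{memory})\cdot\mathrm{polylog}(n).$$

We then give an MMD test satisfying the reverse inequality. The competing test may be randomized, make several passes, or train a kernel or classifier as it reads. It is nevertheless matched, on the same number of observations, by a kernel chosen without seeing which observation came from which sample.

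Section 2 defines the family of kernels and the streaming model. Section 3 extracts a kernel from an arbitrary test. Section 4 constructs the matching test and gives the optimization problem for the kernel. Section 5 solves this problem in examples, compares the result with the statistic of [12], and shows that a locality assumption is necessary.

## 2 Maximum mean discrepancy, and tests on a stream

### 2.1 A family of kernels

An observation is a pair $z=(x,y)$. The label $y$ is a fair sign, and $x$ is drawn from $p$ if $y=1$ and from $q$ otherwise. Let $\mu=(p+q)/2$ be the pooled distribution, and write $p=(1+f)\mu$ and $q=(1-f)\mu$.

Let $P_0$ be the law of $z$ when $p=q=\mu$. Under the alternative, $z$ has the law $P_f$ with density

$$1+F(z),\qquad F(x,y)=yf(x),$$

relative to $P_0$. This formula defines a probability law $P_f$ for every $f$ with $|f|\le1$, whether or not $f$ has mean zero. We fix $\mu$ throughout, and take inner products and norms of functions in $L^2(\mu)$.

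A positive trace-class operator $K=\sum_i\lambda_i\,e_i\otimes e_i$ corresponds to the positive definite kernel $k(x,x')=\sum_i\lambda_ie_i(x)e_i(x')$. Its squared MMD is

$$\eta_k(p,q)=\iint k\;d(p-q)\,d(p-q)=4\langle f,Kf\rangle .$$

We identify $k$ with $K$, and consider the family

$$\mathcal K_m=\{K:\ 0\preceq K\preceq I,\ \operatorname{tr}K\le m\}.\tag{1}$$

It contains every kernel formed from at most $m$ orthonormal features, and every convex combination of such kernels.

### 2.2 Streaming tests and their exponents

A *streaming test* reads i.i.d. observations $z_1,\dots,z_n$ in order, $J$ times, and keeps $M$ bits between observations. Each update is a measurable function of the state, the observation, the time and a random seed. The decision depends on the last state and the seed. Neither the clock nor the seed is charged to memory, and the updates may depend on $\mu$.

Let $\beta(f)$ be the probability of accepting the null hypothesis under $P_f$. The *exponent* of the test is $n^{-1}\log(1/\beta(f))$. Any test of level at most $1/2$ has $\beta(0)\ge1/2$.

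Our bounds hold for finite $n\ge4$ and any tolerance $\gamma\in(0,1/20]$. We write

$$\ell=\lceil\log_2n\rceil,\qquad S=JM+\ell,\qquad L=C\ell/\gamma,$$

where $C$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute.

## 3 Choice of kernel

The following theorem assigns a kernel to every streaming test. The kernel depends on the test, on $\mu$ and on $\gamma$, but not on the alternative.

**Theorem 1.** *For every streaming test with $\beta(0)\ge1/2$, there is a kernel $k\in\mathcal K_{SL^5}$ such that*

$$\log\frac1{\beta(f)}\le(1+\gamma)\,\frac n8\,\eta_k(p,q)+SL\qquad\text{whenever }\|f\|_\infty\le S^{-3/2}L^{-3}.$$

We first bound the exponent by a quadratic form of small trace. We then cap the eigenvalues of this form, which gives the constraint $K\preceq I$ and the sharp constant.

### 3.1 A quadratic bound on the exponent

**Proposition 2.** *For every streaming test with $\beta(0)\ge1/2$, there is an operator $G\succeq0$ with $\operatorname{tr}G\le R:=10^5S\ell^3$ such that*

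$$\log\frac1{\beta(f)}\le n\langle f,Gf\rangle+8S$$

*for every function $f$ with $\|f\|_\infty\le1/(200S\ell)$.*

The idea is to cut the stream, in a way that depends on $f$ and on the run of the test, into few intervals on each of which the likelihood ratio is at least $1/2$. Two ingredients are borrowed. The quantity $\iota$ below is a pointwise form of the information cost of Braverman, Garg and Woodruff [3]. Truncation of likelihoods goes back to Raz [18]; see also [16].

*Proof.* **Reduction to one deterministic pass.** With probability at least $1/3$, the seed is such that the null acceptance probability is at least $1/4$. We construct $G$ for each such seed, with $7S$ in place of $8S$. Averaging these operators and applying Jensen's inequality then proves the proposition, since $\log3\le S$.

Fix such a seed. The states at the ends of the $J$ passes take at most $2^{JM}$ joint values. Some accepting value therefore has null probability at least $2^{-JM-2}\ge e^{-S}$. Let $A$ be the event that this value occurs.

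Run the $J$ passes in parallel, each from the initial state prescribed by this value. We obtain a one-pass machine with states $v_0,v_1,\dots$, taking at most $e^S$ values, and $A$ is the event that it ends in one specified state. Append ignored observations so that the stream has length $2^\ell<2n$.

For the rest of the proof, $\mathbf E$ denotes expectation under the null conditioned on $A$, and $\mathbf E_0$ the unconditioned null expectation.

**Windows.** A *window* is a dyadic interval $W=(s,t]$ of times. There are $\ell+1$ window lengths. Write $\partial W=(v_s,v_t)$. Let $P_0(v_t\mid v_s)$ be the null probability of this transition, and put

$$c_W=\log\frac1{P_0(v_t\mid v_s)},\qquad Z_W=\mathbf E\Big[\prod_{i\in W}(1+F(z_i))\,\Big|\,\partial W\Big].$$

Given $A$ and the states at any set of times, the segments of data between these times are independent. Each segment has the null law conditioned on its own transition. Thus, if $W'$ and $W''$ are the halves of $W$, and $W_0$ is the whole stream,

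$$Z_W=\mathbf E[Z_{W'}Z_{W''}\mid\partial W],\qquad P_f(A)=P_0(A)\,Z_{W_0}.\tag{2}$$

Call $W$ *costly* if $c_W>4S$. Summing over the possible end states gives

$$\mathbf E_0\big[e^{(c_W-2S)_+}\mid z_1,\dots,z_s\big]\le1+e^{-S}.$$

There are at most $2^\ell\le e^S$ windows of a given length, and $P_0(A)\ge e^{-S}$. For the sum over windows of one length, we therefore have $\mathbf E\exp\sum_W(c_W-2S)_+\le e^{S+1}$. Jensen's inequality gives $\mathbf E\sum_W(c_W-2S)_+\le2S$. Hence the expected number of costly windows, over all lengths, is at most $\ell+1$.

**The operator.** Let $i\in W=(s,t]$. Given $v_t$ and the observations before time $i$, the law of $z_i$ depends only on $(v_{i-1},v_t)$. Write its density relative to $P_0$ as $1+r_{W,i}$, and define

$$d_{W,i}=\int F\,r_{W,i}\,dP_0,\qquad \iota_{W,i}=\int\phi(r_{W,i})\,dP_0,$$

where $\phi(r)=(1+r)\log(1+r)-r$. Thus $d_{W,i}$ is the conditional mean of $F(z_i)$, and $\iota_{W,i}$ is the relative entropy of the conditional law. The chain rule for relative entropy gives

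$$\mathbf E\Big[\sum_{i\in W}\iota_{W,i}\,\Big|\,\partial W\Big]=c_W.\tag{3}$$

Put

$$u_{W,i}(x)=\frac12\sum_{y=\pm1}y\,r_{W,i}(x,y)\,\mathbf 1\{r_{W,i}(x,y)\le1\}.$$

We have $\phi(r)\ge r^2/3$ on $[-1,1]$, and $\phi(r)\ge r/3$ for $r\ge1$. Consequently

$$\|u_{W,i}\|^2\le3\iota_{W,i},\qquad |d_{W,i}|\le|\langle f,u_{W,i}\rangle|+3\|f\|_\infty\,\iota_{W,i}.\tag{4}$$

Define

$$G_W=|W|\;\mathbf E\Big[\sum_{i\in W}u_{W,i}\otimes u_{W,i}\,\Big|\,\partial W\Big],\qquad G=\frac{1280\,\ell^2}{n}\sum_W\mathbf E\big[G_W\mathbf 1\{c_W\le4S\}\big].$$

These operators do not depend on $f$. By (3) and (4), $\operatorname{tr}G_W\le3|W|c_W$. Since $\sum_W|W|\le2n(\ell+1)$, we obtain $\operatorname{tr}G\le R$.

Now fix $f$, and let $D_W=\mathbf E[\sum_{i\in W}|d_{W,i}|\mid\partial W]$. Call $W$ *active* if $D_W>1/(8\ell)$. By (3), (4) and the Cauchy–Schwarz inequality,

$$D_W\le\langle f,G_Wf\rangle^{1/2}+3\|f\|_\infty c_W.$$

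The last term is at most $1/(16\ell)$ unless $W$ is costly. So an active window is either costly or satisfies $256\ell^2\langle f,G_Wf\rangle>1$. It follows that

$$\mathbf E\,\#\{\text{active windows}\}\le\ell+1+\tfrac15\,n\langle f,Gf\rangle.\tag{5}$$

**Few windows have a small likelihood ratio.** Let $\delta=1/(4\ell)$. We define a truncated version of $Z_W$, starting from the shortest windows. Put $\hat Y_W=Z_W$ if $|W|=1$, and otherwise

$$\hat Y_W=\mathbf E[Y_{W'}Y_{W''}\mid\partial W].$$

In both cases put $Y_W=\min\{\hat Y_W,1+\delta\}$. By induction, $0\le Y_W\le\hat Y_W\le Z_W$. Since $\|f\|_\infty\le\delta$, we also have $\hat Y_W\le(1+\delta)^2$, and hence $\hat Y_W-Y_W\le2\delta$.

For a window $V\subseteq W$, the part of $W$ to the left of $V$ is a union of at most $\ell$ maximal windows. Let $w_V$ be the product of their $Y$ values, so that $0\le w_V\le(1+\delta)^\ell\le2$. We claim that

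$$\hat Y_W-1=\mathbf E\Big[\sum_{i\in W}w_{\{i\}}F(z_i)-\sum_{V\subsetneq W}w_V(\hat Y_V-Y_V)\,\Big|\,\partial W\Big].\tag{6}$$

This is immediate if $|W|=1$. Otherwise, with $W'$ the left half, write

$$Y_{W'}Y_{W''}-1=(Y_{W'}-1)+Y_{W'}(Y_{W''}-1).$$

Substitute $Y-1=(\hat Y-1)-(\hat Y-Y)$ in each half, and apply (6) there by induction. Conditional independence of the halves gives (6) for $W$.

The weight $w_{\{i\}}$ is determined before time $i$, so $F(z_i)$ may be replaced by $d_{W,i}$ in (6). The first sum therefore contributes at most $2D_W$ in absolute value. The subtracted sum is non-negative, so $\hat Y_W\le1+2D_W$. In particular, truncation occurs only at active windows.

Let $B_W$ count the active windows strictly inside $W$. If $W$ is not active, a second use of (6) gives

$$Z_W\ge\hat Y_W\ge1-\delta-4\delta\,\mathbf E[B_W\mid\partial W]\ge\frac34-\frac{\mathbf E[B_W\mid\partial W]}{\ell}.$$

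Call $W$ *low* if $Z_W<1/2$. By Markov's inequality, $W$ is low and not active with probability at most $4\mathbf EB_W/\ell$. Each window lies strictly inside at most $\ell$ others. Summing over $W$ yields

$$\mathbf E\,\#\{\text{low windows}\}\le5\,\mathbf E\,\#\{\text{active windows}\}.\tag{7}$$

**Combining the windows.** Let $N_W$ count the low windows contained in $W$, including $W$ itself. We show by induction that

$$-\log_2Z_W\le1+\mathbf E[N_W\mid\partial W].\tag{8}$$

This is clear if $W$ is not low. If $W$ is low, then $|W|>1$, and Jensen's inequality in (2) gives

$$-\log_2Z_W\le2+\mathbf E[N_{W'}+N_{W''}\mid\partial W]=1+\mathbf E[N_W\mid\partial W].$$

Apply (8) to $W_0$, and use (2), (5) and (7). We obtain

$$\log\frac1{P_f(A)}\le S+(5\ell+6)\log2+n\langle f,Gf\rangle\le7S+n\langle f,Gf\rangle .$$

The test accepts on $A$, which completes the proof. $\square$

### 3.2 The sharp constant

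We would like to subtract from $f$ its component along the large eigenvalues of $G$, and pay for that component by a change of measure. The remainder must be uniformly small for Proposition 2 to apply, so we first restrict the domain.

*Proof of Theorem 1.* Put $\varepsilon=S^{-3/2}L^{-3}$ and $\theta=\gamma^2/(8\ell)$. Write $G=\sum_i\lambda_ie_i\otimes e_i$. For $j=0,\dots,\ell$, define

$$X_j=\Big\{x:\sum_i\lambda_ie_i(x)^2\le2^j\Big\},\qquad G_j=\mathbf 1_{X_j}G\,\mathbf 1_{X_j}.$$

Markov's inequality gives $\mu(X_j^c)\le R2^{-j}$.

Let $\Pi_j$ project onto the eigenspaces of $G_j$ with eigenvalues above $\theta$, and let $T_j=G_j(I-\Pi_j)$. Then $\Pi_j$ has rank at most $R/\theta$, while $0\preceq T_j\preceq\theta I$ and $\operatorname{tr}T_j\le R$.

Every $h$ in the range of $\Pi_j$ equals $G_jw$ for some $w$ with $\langle w,G_jw\rangle\le\|h\|^2/\theta$. Such an $h$ vanishes outside $X_j$, and the Cauchy–Schwarz inequality gives

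$$\|h\|_\infty^2\le2^j\|h\|^2/\theta.\tag{9}$$

Let $\Pi$ project onto the sum of the ranges of the $\Pi_j$. Our kernel is

$$K=\frac1{1+\gamma}\Big(\Pi+\frac4\gamma\sum_{j=0}^{\ell}T_j\Big).$$

It satisfies $0\preceq K\preceq I$ and $\operatorname{tr}K=O(S\ell^5/\gamma^2)$.

Given $f$ with $\|f\|_\infty\le\varepsilon$, put $a=\|\Pi f\|$. Choose the least $j$ for which

$$\varepsilon^2R2^{-j}\le\gamma a^2+1/n.$$

There is such a $j\le\ell$, because $\varepsilon^2R\le1$. We have $2^ja^2\le2\varepsilon^2R/\gamma$, by minimality if $j>0$ and because $a\le\varepsilon$ if $j=0$.

Set $g=\mathbf 1_{X_j}f-\Pi_jf$. By (9),

$$\|g\|_\infty\le\varepsilon+\varepsilon\sqrt{\frac{2R}{\gamma\theta}}\le\frac{\gamma}{200S\ell},$$

so Proposition 2 applies to $g$. Since $g$ and $\Pi_jf$ vanish outside $X_j$,

$$\langle g,Gg\rangle=\langle f,T_jf\rangle,\qquad \|f-g\|^2\le a^2+\varepsilon^2\mu(X_j^c)\le(1+\gamma)a^2+\frac1n.\tag{10}$$

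Write $dP_g/dP_f=1+\Delta$, where $\Delta=y(g-f)/(1+yf)$. Under $P_f$, the variable $\Delta$ has mean zero and second moment at most $\|f-g\|^2/(1-\varepsilon^2)$, and $|\Delta|\le\gamma$. Taylor's theorem therefore gives

$$\log\int(1+\Delta)^{1+\gamma}\,dP_f\le\frac{\gamma(1+\gamma)}{2(1-\gamma)(1-\varepsilon^2)}\,\|f-g\|^2 .$$

By Hölder's inequality,

$$\beta(g)\le\beta(f)^{\gamma/(1+\gamma)}\Big(\int(1+\Delta)^{1+\gamma}dP_f\Big)^{n/(1+\gamma)}.$$

Taking logarithms, and using Proposition 2 and (10), we find

$$\begin{aligned}\log\frac1{\beta(f)}&\le\frac2\gamma\big(n\langle f,T_jf\rangle+8S\big)+(1+O(\gamma))\frac{na^2+1}2\\&\le(1+O(\gamma))\,\frac n2\langle f,Kf\rangle+O(S/\gamma).\end{aligned}$$

Dividing $\gamma$ by an absolute constant and enlarging $C$ proves the theorem. $\square$

## 4 Test and optimization procedure

### 4.1 A test attaining the bound

Our test divides the stream into blocks, as in [21]. On each block it computes the empirical MMD of a finite rank kernel, which requires only a running sum of features.

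**Lemma 3.** *Let $\psi$ take values in $\mathbb R^d$, and let $a>0$ and $b\le n$ satisfy $ba^2\ge45d\ell/\gamma^2$. Obtain $\tilde\psi$ by setting $\psi$ to zero where $\|\psi\|>\gamma/a$, and rounding each coordinate towards zero to a multiple of $\gamma a/\sqrt d$. Reject when*

$$\Big\|\sum_{i=1}^by_i\tilde\psi(x_i)\Big\|^2>6\ell\sum_{i=1}^b\|\tilde\psi(x_i)\|^2.\tag{11}$$

*This test uses $O(d\ell)$ bits, and rejects with probability at most $2n^{-4}$ whenever $p=q$. Suppose further that*

$$\int\psi\psi^\top d\mu\preceq I,\qquad\Big\|\int f\psi\,d\mu\Big\|\ge a,\qquad\|f\|_\infty\le\gamma^2/\sqrt d .$$

*Then its Type II error is at most $2\exp(-(1-9\gamma)ba^2/2)$.*

*Proof.* In units of the rounding mesh, $\|\tilde\psi\|\le\sqrt d/a^2\le n$. The test thus needs $d+1$ counters of $O(\ell)$ bits.

When $p=q$, the labels are fair signs independent of the points. For fixed vectors $\psi_i$, Pinelis's inequality [17] states that $\|\sum_iy_i\psi_i\|>s$ has probability at most $2\exp(-s^2/(2\sum_i\|\psi_i\|^2))$. The level is therefore at most $2e^{-3\ell}\le2n^{-4}$.

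For the power, put $V=\gamma^2b^2a^2/(6\ell)$, so that $V\ge e^2bd$. The variables $\|\tilde\psi(x_i)\|^2$ lie in $[0,\gamma^2/a^2]$ and have mean at most $d$. By Chernoff's bound, their sum exceeds $V$ with probability at most $\exp(-Va^2/\gamma^2)\le\exp(-ba^2)$. Outside this event, acceptance implies $\|\sum_iy_i\tilde\psi(x_i)\|\le\gamma ba$.

Let $w$ be the unit vector along $\int f\psi\,d\mu$, and put $U_i=y_i\,w^\top\tilde\psi(x_i)$. The truncated set has measure at most $da^2/\gamma^2$, so truncation changes the mean of $U_i$ by at most $\|f\|_\infty\sqrt d\,a/\gamma\le\gamma a$. Rounding changes it by at most another $\gamma a$.

The hypotheses force $a\le1$. Thus $U_i$ has mean at least $(1-2\gamma)a$ and second moment at most $(1+\gamma)^2$, and $|U_i|\le\gamma/a$. Bernstein's inequality [2] gives

$$P_f\Big(\sum_iU_i\le\gamma ba\Big)\le\exp\Big(-\frac{(1-3\gamma)^2ba^2}{2((1+\gamma)^2+\gamma/3)}\Big)\le e^{-(1-9\gamma)ba^2/2}.\qquad\square$$

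**Theorem 4.** *For every $m\ge1$ and $k\in\mathcal K_m$, there is a one-pass test with $mL^4$ bits that rejects when one of a collection of tests (11) rejects. Its features are chosen independently of the data. It has level at most $1/n$ for every null $p=q$, and*

$$\log\frac1{\beta(f)}\ge(1-\gamma)\,\frac n8\,\eta_k(p,q)-mL^3\qquad\text{whenever }\|f\|_\infty\le m^{-1/2}L^{-3}.$$

*Proof.* Put $\theta=\gamma/(10^7\ell)$, $H=\lceil90m\ell/(\theta\gamma^2)\rceil$ and $d=16H$. Write $K=\sum_i\lambda_ie_i\otimes e_i$. We use the two feature maps

$$\psi_1=(e_i)_{i:\,\lambda_i>\theta},\qquad\psi_2=\frac1{3\sqrt d}\sum_{i:\,\lambda_i\le\theta}\sqrt{\lambda_i/\theta}\;e_i\,\xi_i,$$

where the $\xi_i$ are independent standard Gaussian vectors in $\mathbb R^d$, taken from the seed. The first map has at most $m/\theta$ coordinates. The series defining the second converges in $L^2(\mu;\mathbb R^d)$ almost surely.

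For each scale $\kappa=(1+\gamma)^{-j}\in[H/n,1]$, divide the stream into blocks of length $b=\lceil H/\kappa\rceil$. On each complete block, run two tests from Lemma 3:

- the test with features $\psi_1$, tolerance $\gamma$, and $a^2=(1-\gamma)\kappa$;
- the test with a fresh copy of $\psi_2$, tolerance $1/20$, and $a^2=\gamma\kappa/(18\theta)$.

Both satisfy the lemma's condition on $ba^2$. The $O(\ell/\gamma)$ scales run in parallel, using $O(d\ell^2/\gamma)=O(m\ell^4/\gamma^4)$ bits. There are at most $2\sum_\kappa n\kappa/H\le2n$ tests, so the level is at most $4n^{-3}\le1/n$.

The exponent bound is trivial if $\langle f,Kf\rangle<2H/n$. Otherwise, choose a scale with $\kappa\le\langle f,Kf\rangle\le(1+\gamma)\kappa$. Our assumption on $\|f\|_\infty$ implies the corresponding assumption of Lemma 3 for both tests.

If $\|\int f\psi_1d\mu\|^2\ge(1-\gamma)\kappa$, the first test accepts a block with probability at most $2e^{-(1-10\gamma)H/2}$.

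If not, let $K'=\sum_{\lambda_i\le\theta}(\lambda_i/\theta)\,e_i\otimes e_i$. Then

$$\langle f,K'f\rangle\ge\gamma\kappa/\theta,\qquad K'\preceq I,\qquad\operatorname{tr}K'\le d.$$

For a standard Gaussian matrix $\Xi$ with $d$ rows, $\mathbf E\|\Xi B\|_{\rm op}\le\sqrt d\,\|B\|_{\rm op}+\|B\|_F$ [20, Proposition 10.1]. Apply this to finite truncations of $B=K'^{1/2}$, and use Gaussian concentration. We obtain $\int\psi_2\psi_2^\top d\mu\preceq I$ except with probability $e^{-d/2}$.

Moreover, $\|\int f\psi_2\,d\mu\|^2$ is distributed as $\langle f,K'f\rangle\chi^2_d/(9d)$. It is therefore at least $\gamma\kappa/(18\theta)$ except with probability $e^{-d/16}$. By Lemma 3, the second test accepts a block with probability at most $4e^{-H}$.

In either case, a block is accepted with probability at most $e^{-(1-11\gamma)H/2}$. The blocks at this scale are independent, and there are at least $n\kappa/(H+1)-1$ of them. Hence

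$$\log\frac1{\beta(f)}\ge(1-O(\gamma))\,\frac n2\langle f,Kf\rangle-H .$$

Rescaling $\gamma$ completes the proof. $\square$

The test evaluates at most $mL^4$ features per observation. Combining it with Theorem 1 gives a complete class result.

**Corollary 5.** *For every streaming test of level at most $1/2$, there is a one-pass MMD test with $SL^9$ bits and level at most $1/n$, on the same $n$ observations, whose Type II error $\beta_*$ satisfies*

$$\beta_*(f)\le\beta(f)^{1-3\gamma}$$

*for every alternative with $\|f\|_\infty\le S^{-3/2}L^{-6}$ and $\beta(f)\le e^{-SL^9}$.*

*Proof.* Apply Theorem 4 to the kernel of Theorem 1. This gives $\log(1/\beta_*)\ge(1-2\gamma)\log(1/\beta)-2SL^8$, and $2SL^8\le\gamma\log(1/\beta)$. $\square$

### 4.2 Optimizing the kernel

For a set $\mathcal F$ of alternatives, the criterion for kernel choice is now

$$\kappa_m(\mathcal F)=\max_{K\in\mathcal K_m}\ \inf_{f\in\mathcal F}\ \langle f,Kf\rangle.\tag{12}$$

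If $\mathcal F$ is finite, we may restrict $K$ to its span. Problem (12) is then a semidefinite program specified by the Gram matrix of $\mathcal F$. The set $\mathcal K_m$ is weak-$*$ compact in the trace class, so in general the maximum is attained, and equals the infimum of its values on finite subsets of $\mathcal F$.

For integer $m$, the maximum of $\operatorname{tr}(K\Sigma)$ over $\mathcal K_m$ is the sum of the $m$ largest eigenvalues of $\Sigma\succeq0$. The minimax theorem thus gives

$$\kappa_m(\mathcal F)=\inf_\pi\sum_{i=1}^m\lambda_i\big(\mathbf E_{f\sim\pi}\,f\otimes f\big),\tag{13}$$

where $\pi$ ranges over priors on $\mathcal F$.

**Corollary 6.** *Let $M\ge L^4$ and $\alpha\in[1/n,1/2]$. Suppose $\|f\|_\infty\le S^{-3/2}L^{-3}$ on $\mathcal F$. Let $\mathcal E$ be the best worst-case exponent over $\mathcal F$ among all level $\alpha$ tests with $J$ passes and $M$ bits. Then*

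$$\frac{1-\gamma}2\,\kappa_{M/L^4}(\mathcal F)-\frac Mn\ \le\ \mathcal E\ \le\ \frac{1+\gamma}2\,\kappa_{SL^5}(\mathcal F)+\frac{SL}n.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, apply Theorem 4 to a maximizer of (12) with $m=M/L^4$. $\square$

Scaling a kernel shows that $\kappa_{cm}\ge c\kappa_m$ for $c\le1$. For one pass, the two leading terms therefore differ by a factor of at most $O(L^9)$, whatever the set of alternatives.

## 5 Examples

**Feature selection.** Let $\mathcal F$ consist of $d$ orthogonal functions of norm $\rho$. The uniform prior in (13), and a multiple of the projection onto their span in (12), give

$$\kappa_m=\rho^2\min\{1,m/d\}.$$

A test that knows the alternative has exponent about $\rho^2/2$. The best one-pass efficiency relative to that test is therefore $\min\{1,M/d\}$, up to logarithms. Training does not improve this, even though $\log_2d$ bits suffice to name the right feature.

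**A signal with unknown shift.** Let $\mu$ be uniform on a torus, and let $\mathcal F$ consist of all translates of a mean-zero function $f_0$. Under the uniform prior, the eigenvalues in (13) are the numbers $|\hat f_0(\omega)|^2$. For even $m$, choose a symmetric set $\Omega$ of $m$ frequencies at which these are largest. Then

$$\kappa_m=\sum_{\omega\in\Omega}|\hat f_0(\omega)|^2,$$

and the kernel $\sum_{\omega\in\Omega}\cos(2\pi\,\omega\cdot(x-x'))$ attains this value.

**Smooth alternatives.** On the $D$-dimensional torus, let $\mathcal F$ consist of the mean-zero functions with

$$\sum_\omega|\omega|^{2s}|\hat f(\omega)|^2\le1,\qquad\|f\|\ge\rho,\qquad\|f\|_\infty\le2\rho .$$

This set contains on the order of $\rho^{-D/s}$ orthogonal sinusoids of norm $\rho$. Each member has squared norm at least $3\rho^2/4$ on the frequencies $|\omega|\le(2/\rho)^{1/s}$. Hence, with constants depending on $s$ and $D$,

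$$\kappa_m\asymp\rho^2\min\{1,m\rho^{D/s}\}.$$

Suppose $s>3D/2$, and let $n$ be a sufficiently large fixed power of $1/\rho$. Corollary 6 then determines the one-pass exponent, up to logarithms, from polylogarithmic memory to the point where further memory ceases to help.

**The linear time statistic.** The test of [12] sums independent copies of

$$h=k(x,x')+k(\tilde x,\tilde x')-k(x,\tilde x')-k(x',\tilde x),$$

where $x,x'\sim p$ and $\tilde x,\tilde x'\sim q$. It accepts whenever the sum is non-positive. Let $\|f\|_\infty\le\varepsilon\le1/4$. Write $p\otimes q=(1+\zeta)\nu$, where $\nu$ is the symmetrization of $p\otimes q$. The function $\zeta$ is antisymmetric, and $|\zeta|\le2\varepsilon$.

Swapping one of the pairs $(x,\tilde x)$ and $(x',\tilde x')$ changes the sign of $h$, so $h$ is symmetric under $\nu\otimes\nu$. Swapping both pairs preserves $h$ and changes the signs of $\zeta$ and $\zeta'$. The true law of $h$ therefore has density $1+\mathbf E[\zeta\zeta'\mid h]$ relative to this symmetric law, and the density is within $4\varepsilon^2$ of one.

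There are at most $n/4$ summands, so the Cauchy–Schwarz inequality gives

$$\beta(f)\ge\tfrac14(1+32\varepsilon^4)^{-n/4}\ge\tfrac14e^{-8n\varepsilon^4}.$$

This holds for every kernel, including one learned on separate data. When $|f|\equiv\varepsilon$, Theorem 4 with a rank one kernel has exponent about $\varepsilon^2/2$. The form of the statistic thus matters as well as the kernel.

**Locality is necessary.** Let $\mu$ be uniform on $\{0,1\}^\ell$, and consider the alternatives $f_w(x)=\varepsilon(-1)^{w\cdot x}$ for $w\ne0$. Store blocks of $b=\lceil24\ell/\varepsilon^2\rceil\le n$ observations. Reject if, in some block, a parity has empirical correlation at least $\varepsilon/2$ with the labels.

This test uses $O(\ell^2/\varepsilon^2)$ bits. By Hoeffding's inequality, it has level at most $1/n$, and $\beta(f_w)\le e^{-n\varepsilon^2/16}$ for every $w$. By orthogonality, however, every $K\in\mathcal K_m$ satisfies $n\langle f_w,Kf_w\rangle\le2m\varepsilon^2$ for some $w$. For $n\asymp\varepsilon^{-5}$ and $\varepsilon\to0$, the conclusion of Theorem 1 therefore fails. Its condition on $\|f\|_\infty$ cannot be relaxed beyond $S^{-1/2}$, up to logarithms.

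## 6 Conclusions

We have shown that, for local alternatives and a given pooled distribution, the error exponents attainable on a stream are the squared MMDs of the kernels in (1), with the trace playing the role of memory. Up to logarithmic factors in memory, optimizing Hodges–Lehmann efficiency over all streaming tests thus reduces to the kernel choice problem (12).

Three questions remain open. First, the correct locality threshold lies between $S^{-3/2}$ and $S^{-1/2}$. Second, our test is valid under every null, but its optimal kernel depends on the pooled distribution, and we have not determined the cost of learning that dependence from the stream. Third, the two bounds meet only when the Type II error is exponentially small in the memory size. They do not identify the best test at a fixed power, where learning the kernel from labelled data may still help.

## References

[1] R. Ahlswede and I. Csiszár. Hypothesis testing with communication constraints. *IEEE Trans. Inform. Theory*, 32, 1986.

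[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] M. Braverman, S. Garg, and D. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

[4] C. Canonne and J. Q. Yang. Simpler distribution testing with little memory. In *SOSA*, 2024.

[5] I. Choi and I. Kim. Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976.

[6] I. Choi, S. Pandey, and P. Sarkar. Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.

[7] K. Chwialkowski, A. Ramdas, D. Sejdinovic, and A. Gretton. Fast two-sample testing with analytic representations of probability measures. In *NIPS*, 2015.

[8] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. In *COLT*, 2018.

[9] I. Diakonikolas, T. Gouleakis, D. Kane, and S. Rao. Communication and memory efficient testing of discrete distributions. In *COLT*, 2019.

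[10] S. Garg, P. Kothari, P. Liu, and R. Raz. Memory-sample lower bounds for learning parity with noise. arXiv:2107.02320.

[11] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13:723–773, 2012.

[12] A. Gretton, B. Sriperumbudur, D. Sejdinovic, H. Strathmann, S. Balakrishnan, M. Pontil, and K. Fukumizu. Optimal kernel choice for large-scale two-sample tests. In *NIPS*, 2012.

[13] M. Hellman and T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 41, 1970.

[14] D. Huang and S. Meyn. Feature extraction for universal hypothesis testing via rank-constrained optimization. In *ISIT*, 2010.

[15] F. Liu, W. Xu, J. Lu, G. Zhang, A. Gretton, and D. J. Sutherland. Learning deep kernels for non-parametric two-sample tests. In *ICML*, 2020.

[16] A. Pensia, D. Gupta, K. A. Verchand, V. Sharan, and A. Vedantam. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

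[17] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

[18] R. Raz. A time-space lower bound for a large class of learning problems. In *FOCS*, 2017.

[19] D. J. Sutherland, H.-Y. Tung, H. Strathmann, S. De, A. Ramdas, A. Smola, and A. Gretton. Generative models and model criticism via optimized maximum mean discrepancy. In *ICLR*, 2017.

[20] N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

[21] W. Zaremba, A. Gretton, and M. Blaschko. B-tests: Low variance kernel two-sample tests. In *NIPS*, 2013.

[22] S. Zhu, B. Chen, Z. Chen, and P. Yang. Asymptotically optimal one- and two-sample testing with kernels. arXiv:1908.10037.

[23] An optimal memory lower bound for learning parity with noise. arXiv:2612.49123.
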